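# Designing the G-Filter for Line Spectral Analysis: A Sharp Conservation Law and Asymptotically Optimal Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A G-filter stores the past of a time series in the state of a stable linear system, and its poles decide which frequencies are seen well. We ask how much can be gained by tuning the poles, and how they should be tuned. The observation is one steady-state output vector. The input consists of complex sinusoids (cisoids) in white Gaussian noise, with frequencies forming a fixed pattern around a random centre. We consider four criteria: mutual information about the amplitudes, pairwise error probability, the volume of the Cramér–Rao ellipsoid and, for one cisoid, the Cramér–Rao bound on its frequency.

If the centre is uniform on an arc of length $2\pi/N$, with $N$ an integer, we prove that no filter of size $n$ is better on average than $Nn$ consecutive raw samples. In particular, the delay filter bank is exactly optimal when the centre is uniform on the whole circle. The main tool is a sharp determinant inequality for state covariance matrices. Conversely, for any fixed finite union of arcs $J$, we construct a G-filter of size $|J|L/2\pi+O(\log L\,\log(L/\varepsilon))$ which reproduces a record of $L$ samples on $J$ to accuracy $\varepsilon$. Finally, for patterns on the scale $1/n$ and any piecewise continuous prior, we determine the optimal performance as $n\to\infty$. For a uniform prior on $J$, one explicit design is asymptotically optimal for all four criteria and all such patterns.

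**Key words:** Line spectral analysis, G-filter, filter design, Cramér–Rao bound, Toeplitz determinant, waterbed effect.

## 1 Introduction

Filter banks were brought into spectral analysis by Georgiou (2000) and Byrnes, Georgiou and Lindquist (2000) in order to make resolution tunable. The data drive a stable linear system, called a G-filter, and inference is based on its state. Zhu and Tang (2026) showed that a single state vector suffices to estimate spectral lines by atomic norm minimization (ANM). Their semidefinite program has the size of the filter, which can be much smaller than the record.

Performance depends strongly on the poles. The usual choice is a repeated pole, following Amini and Georgiou (2006), or one repeated pole per band, as in Tang and Zhu (2026). Karlsson and Georgiou (2013) tune filter banks through worst-case bounds on the spectra consistent with a state covariance. These works do not identify the best performance available from a filter of given size. Optimal design under prior knowledge of the frequencies is the fourth open question of Zhu and Tang (2026).

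The difficulty is to prove a bound valid for *every* filter. The squared gain of a normalized filter of size $n$ is known to have mean $n$. Related sum rules appear as waterbed effects in estimation (Stoica, Li and Ninness, 2004; Rojas, Welsh and Agüero, 2009) and as memory bounds for linear networks (Ganguli, Huh and Sompolinsky, 2008). However, the gain at a frequency only measures signal-to-noise ratio. It does not say how well neighbouring frequencies are told apart.

Counting dimensions does not help either. Two samples taken far apart give an arbitrarily small Cramér–Rao bound (CRB) for one frequency; see Rasooli (2026) for the design of such unrestricted compressions. A bound in terms of $n$ must therefore use the recursion itself.

This paper has four main results.

1. The mean log-determinant of the state covariance, taken over frequency shifts of any input spectrum, is largest for the delay bank (Theorem 1). These determinants have exact formulas and Szegő-type limits (Böttcher, 2014; Strouse, Timotin and Zarrabi, 2017), but the inequality appears to be new.
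2. For the four criteria above, $n$ states are worth at most $Nn$ raw samples on average over an arc of length $2\pi/N$ (Theorem 2). This holds for all integers $n,N$, with no assumption on the poles or on frequency separation.
3. An explicit filter matches this exchange rate on any finite union of arcs, up to a polylogarithmic number of extra states (Theorem 3).
4. For patterns on the scale $1/n$ and a piecewise continuous prior, the design problem reduces as $n\to\infty$ to a scalar convex allocation problem (Theorem 4).

The criteria measure the information in the steady-state output and do not refer to a particular estimator. We do not claim that ANM attains them.

Sec. 2 states the problem, and Sec. 3 collects facts about G-filters. The determinant inequality is proved in Sec. 4 and the conservation law in Sec. 5. Sec. 6 gives the construction, Sec. 7 treats general priors, and Sec. 8 lists what remains open.

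### 1.1 Notation

- Frequencies lie in $\mathbb R/2\pi\mathbb Z$, and $|J|$ is the length of a set $J$.
- $\langle h\rangle=\frac1{2\pi}\int_0^{2\pi}h$ is the mean of a periodic function.
- $(\cdot)^*$ is the conjugate transpose. Matrix inequalities refer to the semidefinite order.
- $\mathcal{CN}$ is the circular complex Gaussian law, and $Q$ is the standard normal tail function.
- $D_L(\theta)=[1,\ e^{-i\theta},\ \dots,\ e^{-i(L-1)\theta}]^\top$ is the delay bank, whose state is the last $L$ samples.
- $C$ is an absolute constant whose value may change.

## 2 Filter design problem

The input is $y(t)=\sum_{k=1}^m a_ke^{i\theta_kt}+w(t)$, where the $w(t)$ are independent $\mathcal{CN}(0,1)$ variables. A G-filter of size $n$ is a system
$$\mathbf x(t)=A\mathbf x(t-1)+\mathbf b\,y(t)$$
with $A\in\mathbb C^{n\times n}$ Schur stable and $(A,\mathbf b)$ reachable. A change of state coordinates loses no information, so we assume $AA^*+\mathbf b\mathbf b^*=I$. The frequency response then satisfies
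$$G(\theta)=\sum_{t\ge0}A^t\mathbf b\,e^{-it\theta},\qquad \langle GG^*\rangle=I. \tag{1}$$
One output vector in steady state is
$$\mathbf x=\sum_{k=1}^m c_kG(\theta_k)+\mathbf w,\qquad c_k=a_ke^{i\theta_kt},\quad \mathbf w\sim\mathcal{CN}(0,I). \tag{2}$$

Write $\theta_k=\varphi+\omega_k$. The offsets $\omega_k$ are distinct, but may be arbitrarily close. Fix powers $v_k>0$, and put $G_k=G(\theta_k)$ and $G_k'=G'(\theta_k)$.

Let $F$ be the Fisher information matrix for all $3m$ real parameters $(\operatorname{Re}c_k,\operatorname{Im}c_k,\theta_k)$. It is the matrix of the real quadratic form
$$(\alpha,r)\mapsto 2\Big\|\sum_k(\alpha_kG_k+r_kc_kG_k')\Big\|^2,\qquad \alpha\in\mathbb C^m,\ r\in\mathbb R^m. \tag{3}$$
The CRB for $\theta_k$ is the reciprocal of the minimum of (3) subject to $r_k=1$.

We consider four losses $\ell(G,\varphi)$, allowing the value $+\infty$.

1. **Information.** For independent $c_k\sim\mathcal{CN}(0,v_k)$, the negative mutual information between the amplitudes and $\mathbf x$, given the frequencies, is
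$$\ell_1=-\log\det\Big(I+\sum_kv_kG_kG_k^*\Big).$$
2. **Error probability.** With the same random amplitudes,
$$\ell_2=\mathbb E\,Q\Big(\big\|\textstyle\sum_kc_kG_k\big\|/\sqrt2\Big).$$
Split the cisoids into two groups, giving two equally likely candidate signals known to the receiver. Then $\ell_2$ is the mean error of the best test between them.
3. **Cramér–Rao volume.** For $|c_k|^2=v_k$ and independent uniform phases,
$$\ell_3=\mathbb E\,(\det F)^{-1/2}.$$
Up to a constant, this is the mean volume of the Cramér–Rao ellipsoid.
4. **Frequency variance.** For $m=1$ and $|c_1|^2=v_1$, the CRB for the frequency is
$$\ell_4=\frac1{2v_1\Psi(\theta_1)},\qquad \Psi=\|G'\|^2-\frac{|G^*G'|^2}{\|G\|^2}.$$

*Given a prior density $f$ for the centre $\varphi$, the problem is to minimize $\int f(\varphi)\ell(G,\varphi)\,d\varphi$ over all G-filters of size $n$.*

Each loss depends on $(G,\varphi)$ only through the Gram matrix $H$ of $G_1,\dots,G_m,G_1',\dots,G_m'$. It is nonincreasing in $H$, and it is finite and continuous on positive definite $H$. For the delay bank, $H$ does not depend on $\varphi$, and we write the loss as $\ell(D_L)$.

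## 3 Review of the G-filter

The following facts are standard; see Ninness and Gustafsson (1997). Let $p_1,\dots,p_n$ be the eigenvalues of $A$, and put $\chi(\theta)=\prod_l(1-p_le^{-i\theta})$. By Cramer's rule and reachability,
$$G=RD_n/\chi\quad\text{for a constant invertible matrix }R. \tag{4}$$
Hence $G_1,\dots,G_m$ are linearly independent if $m\le n$, and $\Psi>0$ if $n\ge2$.

By (1) and (4), the poles determine $G$ up to a constant unitary factor, which changes no loss. One choice has components
$$\frac{\sqrt{1-|p_l|^2}}{1-p_le^{-i\theta}}\prod_{j<l}\beta_j(\theta),\qquad \beta_j(\theta)=\frac{e^{-i\theta}-\bar p_j}{1-p_je^{-i\theta}}.$$
Write the all-pass function $\beta=\prod_j\beta_j$ as $e^{-i\phi}$. A telescoping sum gives
$$G(s)^*G(t)=\frac{1-e^{i(\phi(s)-\phi(t))}}{1-e^{i(s-t)}}, \tag{5}$$
$$\gamma:=\|G\|^2=\phi'=\sum_l\frac{1-|p_l|^2}{|e^{i\theta}-p_l|^2}. \tag{6}$$
Each term in (6) has mean one, so $\langle\gamma\rangle=n$.

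If the poles are divided into groups $a$ and $b$, then, up to a unitary factor,
$$G=\begin{bmatrix}G^a\\ \beta^aG^b\end{bmatrix}. \tag{7}$$
We call $G$ the *cascade* of $G^a$ and $G^b$. It follows that *adding poles never increases a loss*. Finally, multiplying all poles by $e^{i\psi}$ replaces $G(\theta)$ by $G(\theta-\psi)$.

## 4 A determinant inequality for state covariance matrices

Let $\mu$ be a finite nonnegative measure on the circle. If the input spectrum is $\mu$ shifted by $\varphi$, the state covariance matrix is
$$\Sigma(\varphi)=\int G(\varphi+\theta)G(\varphi+\theta)^*\,d\mu(\theta).$$
For the delay bank, it is unitarily similar to the Toeplitz matrix $T_n=\int D_nD_n^*\,d\mu$.

**Theorem 1.** *For every G-filter of size $n$ normalized as in (1), and every $\mu$,*
$$\langle\log\det\Sigma\rangle\le\log\det T_n. \tag{8}$$
*The delay bank attains equality.*

**Proof.** Adding $\varepsilon\,d\theta/2\pi$ to $\mu$ adds $\varepsilon I$ to both matrices. By letting $\varepsilon\downarrow0$ at the end, we may assume that both are positive definite.

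Let $P_j$ minimize $\int|P(e^{i\theta})|^2d\mu$ over polynomials of degree at most $j$ with $P(0)=1$. Call the minimum $h_j$. The Gram determinant formula gives $h_j=\det T_{j+1}/\det T_j$, with $\det T_0=1$. Thus
$$\det T_n=h_0h_1\cdots h_{n-1}.$$

Let $\mathbf u_0,\dots,\mathbf u_{n-1}$ be the orthonormal basis obtained from $\mathbf b,A\mathbf b,\dots,A^{n-1}\mathbf b$ by the Gram–Schmidt process. Then $\mathbf u_j^*A^t\mathbf b=0$ for $t<j$. By (1),
$$A^lG(\theta)=e^{il\theta}\Big(G(\theta)-\sum_{t<l}A^t\mathbf b\,e^{-it\theta}\Big).$$
Consequently,
$$\mathbf u_j^*A^lG(\theta)=e^{il\theta}\,\mathbf u_j^*G(\theta),\qquad 0\le l\le j. \tag{9}$$

Let $M(z)$ be the matrix whose $j$-th row is $\mathbf u_j^*P_j(zA)$. By (9), the $j$-th entry of $M(e^{-i\varphi})G(\varphi+\theta)$ is $P_j(e^{i\theta})\,\mathbf u_j^*G(\varphi+\theta)$. The $j$-th diagonal entry of $M(e^{-i\varphi})\Sigma(\varphi)M(e^{-i\varphi})^*$ is therefore
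$$d_j(\varphi)=\int|P_j(e^{i\theta})|^2\,|\mathbf u_j^*G(\varphi+\theta)|^2\,d\mu(\theta).$$
By (1) and Fubini's theorem, $\langle d_j\rangle=h_j$. Hadamard's inequality gives
$$\log\det\Sigma(\varphi)+2\log|\det M(e^{-i\varphi})|\le\sum_j\log d_j(\varphi).$$

Now $\det M(z)$ is a polynomial, and $M(0)$ is unitary. By subharmonicity, the second term on the left has nonnegative mean. By concavity of the logarithm, the right side has mean at most $\sum_j\log h_j$. This proves (8). $\square$

**Remark 1.** The proof also covers several inputs. Replace $\mathbf b$ by a matrix $B$, and choose an orthonormal basis adapted to the ranges of $[B,\dots,A^jB]$. Use $P_j$ for each basis vector added at step $j$. The right side of (8) becomes $\sum_i\log\det T_{n_i}$, where the $n_i$ are the controllability indices.

## 5 The conservation law

**Theorem 2.** *Let $G$ be any G-filter of size $n$, and let $J$ be an arc of length $2\pi/N$, where $N\ge1$ is an integer. For each of the four losses, and all offsets and powers,*
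$$\frac1{|J|}\int_J\ell(G,\varphi)\,d\varphi\ \ge\ \ell(D_{Nn}). \tag{10}$$
*In particular, $D_n$ is an optimal filter of size $n$ for the uniform prior on the whole circle.*

For $\ell_4$, the right side is $6/(v_1L(L^2-1))$ with $L=Nn$. Thus the bound of Rife and Boorstyn (1974) for $L$ raw samples holds, on average over $J$, for every stable system with $n$ states.

**Proof.** *Step 1: reduction to $N=1$.* Let $\tilde G$ be the cascade of the filters $G(\,\cdot-2\pi j/N)$, $0\le j<N$. It has size $Nn$, and
$$\ell(\tilde G,\varphi)\le\ell(G,\varphi-2\pi j/N)\qquad\text{for every }j.$$
The arcs $J+2\pi j/N$ tile the circle. Hence $\langle\ell(\tilde G,\cdot)\rangle$ is at most the left side of (10). It suffices to treat $N=1$.

*Step 2: the losses $\ell_1$ and $\ell_2$.* For $\ell_1$, apply Theorem 1 to $\mu=d\theta/2\pi+\sum_kv_k\delta_{\omega_k}$.

For $\ell_2$, we use the formula of Craig (1991),
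$$Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\psi)}\,d\psi,\qquad x\ge0.$$
Taking the Gaussian expectation gives
$$\ell_2=\frac1\pi\int_0^{\pi/2}\det\Big(I+\sum_k\frac{v_k}{4\sin^2\psi}G_kG_k^*\Big)^{-1}d\psi.$$
For each $\psi$, apply the result for $\ell_1$ together with Jensen's inequality in the form
$$\langle1/h\rangle\ge e^{-\langle\log h\rangle}. \tag{11}$$

*Step 3: the loss $\ell_3$.* If $m>n$, both sides of (10) are infinite, so let $m\le n$. By (3),
$$(\det F)^{-1/2}=(2\pi)^{-3m/2}\int_{\mathbb C^m\times\mathbb R^m}e^{-\|\sum_k(\alpha_kG_k+r_kc_kG_k')\|^2}\,d\alpha\,dr.$$
Suppose $c$ has fixed modulus and uniform phase. For a function $h\ge0$, polar coordinates give
$$\mathbb E\int_{\mathbb R}h(rc)\,dr=\frac1{\pi|c|}\int_{\mathbb C}\frac{h(\zeta)}{|\zeta|}\,d\zeta,$$
where $d\zeta$ is area measure. Also,
$$|\zeta|^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t|\zeta|^2}\,dt.$$
Apply these identities for each $k$ and evaluate the complex Gaussian integral. By Tonelli's theorem,
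$$\ell_3=C_v\int_{(0,\infty)^m}\det\big(H+\operatorname{diag}(0_m,t)\big)^{-1}\prod_kt_k^{-1/2}\,dt, \tag{12}$$
where $C_v>0$ depends only on $m$ and the powers.

Let a superscript $0$ refer to $D_n$. By (11) and (12), it is enough to prove, for each $t\in(0,\infty)^m$, that
$$\big\langle\log\det(H+\operatorname{diag}(0_m,t))\big\rangle\le\log\det(H^0+\operatorname{diag}(0_m,t)). \tag{13}$$

Let $K(\varphi)$ be the Gram matrix of the values of $G$ at any finite pattern of offsets. Since
$$\det\Big(I+\sum_kv_kG_kG_k^*\Big)=\Big(\prod_kv_k\Big)\det\big(K+\operatorname{diag}(1/v_k)\big),$$
Step 2 gives
$$\langle\log\det(K+E)\rangle\le\log\det(K^0+E) \tag{14}$$
for every diagonal $E>0$. By monotonicity and a limit, it also holds for diagonal $E\ge0$.

Apply (14) to the $2m$ offsets $\omega_k$ and $\omega_k+\eta$, with $E=\operatorname{diag}(0_m,\eta^2t)$. Row and column operations give
$$\det(K+E)=\eta^{2m}\det\big(H_\eta+\operatorname{diag}(0_m,t)\big).$$
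Here $H_\eta$ is $H$ with each $G_k'$ replaced by $(G(\theta_k+\eta)-G_k)/\eta$. The factor $\eta^{2m}$ cancels from both sides of (14).

As $\eta\to0$, $H_\eta\to H$ uniformly in $\varphi$. The matrix $H+\operatorname{diag}(0_m,t)$ is positive definite for every $\varphi$, because the $G_k$ are independent. The logarithms therefore converge uniformly, and (13) follows.

*Step 4: the loss $\ell_4$.* This loss is a ratio of determinants and needs a separate argument. For $n=1$ both sides are infinite, so let $n\ge2$.

We have $\Psi=\gamma\,\partial_s\partial_t\log(G(s)^*G(t))|_{s=t}$. By (5), the mixed derivative equals
$$\frac{\gamma(s)\gamma(t)}{4\sin^2\frac{\phi(s)-\phi(t)}2}-\frac1{4\sin^2\frac{s-t}2}.$$
Taylor expansion at $s=t$ yields
$$12\Psi=\gamma^3-\gamma+2\gamma''-3\gamma'^2/\gamma. \tag{15}$$

Introduce
$$a=2-\frac1{n^2},\qquad x=-\frac{\gamma'}{n\gamma},\qquad y=\frac\gamma n,\qquad q=\frac{12\Psi}{(n^2-1)\gamma}.$$
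Then $y,q>0$ and $\langle y\rangle=1$. Since $qy=12\Psi/(n^3-n)$, we must show that $\langle1/(qy)\rangle\ge1$.

Let a dot denote $\frac2n\frac d{d\theta}$. The definitions and (15) give
$$\dot y=-2xy,\qquad \dot x=y^2-x^2-(2-a)-(a-1)q.$$
Put
$$W=\arctan\frac x{y+a},\qquad \kappa=\frac{(y+a)^2}{x^2+(y+a)^2}\in(0,1].$$
Using $a^2+a-2=(a-1)(a+2)$, we find
$$\dot W=\frac{(y+a)\dot x-x\dot y}{x^2+(y+a)^2}=y-a+(a-1)\,\kappa\,\frac{a+2-q}{y+a}.$$
The function $W$ is periodic, so $\dot W$ has mean zero. Therefore
$$\Big\langle\kappa\,\frac{a+2-q}{y+a}\Big\rangle=1. \tag{16}$$

The arithmetic–geometric mean inequality gives
$$2+3a\le\Big(q+\frac1q\Big)+a\Big(q+y+\frac1{qy}\Big).$$
This rearranges to
$$\frac{a+2-q}{y+a}\le\frac{a+1/(qy)}{a+1}.$$
The right side is positive, so the inequality persists when the left side is multiplied by $\kappa$. Averaging and using (16) gives $\langle1/(qy)\rangle\ge1$. $\square$

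For the CRB of one frequency among several, we obtain a worst-case version.

**Proposition 1.** *Let $G$, $J$ and $N$ be as in Theorem 2. Take amplitudes as in the definition of $\ell_3$, and fix $k$. For some $\varphi\in J$, the phase-averaged CRB for $\theta_k$ is at least its value for $D_{Nn}$.*

**Proof.** The CRB is nonincreasing in $H$, so the cascade of Step 1 reduces the claim to $N=1$. Let $\chi_*=\max|\chi|$. From (1) and (4),
$$I=R\,\big\langle D_nD_n^*/|\chi|^2\big\rangle\,R^*\ge RR^*/\chi_*^2.$$
Thus $R/\chi_*$ is a contraction.

Choose $\varphi$ with $|\chi(\theta_k)|=\chi_*$. Substitute (4) into (3), absorbing the derivatives of $1/\chi$ into the free variables $\alpha_j$. The minimum subject to $r_k=1$ is then at most the corresponding minimum for $D_n$ with amplitudes $\tilde c_j=c_j\chi_*/\chi(\theta_j)$.

That minimum depends on the amplitudes only through their phases and $|\tilde c_k|=|c_k|$. The phases are still independent and uniform, which proves the claim. $\square$

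**Remark 2.** Tang and Zhu (2026) use several consecutive output vectors. By (4), any $d$ consecutive outputs are a linear function of one output of the filter with $d-1$ additional poles at zero. The bounds above therefore apply with $n+d-1$ in place of $n$.

## 6 Construction of a band-selecting G-filter

We now show that the exchange rate in Theorem 2 is attainable to first order, for signals with any number of cisoids in the band.

The realization is a resonator bank with common feedback, as in Péceli (1986); see also Clark (1972). Keeping the in-band DFT bins and compressing the others is the idea behind the approximate Slepian transforms of Karnik et al. (2019) and Zhu et al. (2018). The additional point here is that compression by Gaussian quadrature produces an exact G-filter.

**Theorem 3.** *Let $J$ be a union of $r\ge1$ closed arcs, let $L\ge2$ be an integer, and let $0<\varepsilon<1$. There are a G-filter of size*
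$$n\le\frac{|J|}{2\pi}L+Cr\log L\,\log\frac L\varepsilon$$
*and a matrix $V\in\mathbb C^{L\times n}$ with $V^*V=I$ such that, for all $\theta\in J$,*
$$\|VG(\theta)-D_L(\theta)\|\le\varepsilon,\qquad\|VG'(\theta)-D_L'(\theta)\|\le\varepsilon L. \tag{17}$$

**Proof.** *Step 1: filters from measures.* Let $\nu=\sum_j\nu_j\delta_{\tau_j}$ be a probability measure with finitely many distinct nodes and positive weights. Set
$$U=\operatorname{diag}(e^{i\tau_j}),\qquad \mathbf b=(\sqrt{\nu_j})_j,\qquad A=(I-\mathbf b\mathbf b^*)U. \tag{18}$$
Then $AA^*+\mathbf b\mathbf b^*=I$. An eigenvector of $A$ with a unimodular eigenvalue would be an eigenvector of $U$ orthogonal to $\mathbf b$, which is impossible. Hence $A$ is stable. Its reachability Gramian is $I$, so (18) is a G-filter.

The equation $G=\mathbf b+e^{-i\theta}AG$ shows that $(I-e^{-i\theta}U)G$ is a multiple of $\mathbf b$, and that $\mathbf b^*G=1$. Identify the state space with $L^2(\nu)$, so that $\mathbf b$ is the constant function one. As meromorphic functions of $\theta$,
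$$G(\theta)=\frac{k_\theta}{\psi_\nu(\theta)},\qquad k_\theta(\tau)=\frac1{1-e^{i(\tau-\theta)}},\qquad \psi_\nu(\theta)=\int k_\theta\,d\nu.$$

Let $\nu^0$ be uniform on the $L$ points $2\pi j/L$. Then $\psi_{\nu^0}=1/(1-e^{-iL\theta})$, and on these points
$$k_\theta(\tau)/\psi_{\nu^0}(\theta)=\sum_{t=0}^{L-1}e^{it\tau}e^{-it\theta}.$$
This is $D_L(\theta)$, written in the orthonormal basis $(e^{it\tau})_{0\le t<L}$ of $L^2(\nu^0)$.

*Step 2: choice of the measure.* Keep the atoms of $\nu^0$ within distance $4/L$ of $J$. There are at most $|J|L/2\pi+Cr$ of them. Partition the rest of the circle into at most $Cr\log L$ arcs $S$ with
$$\operatorname{dist}(S,J)\ge\max(4|S|,\,4/L).$$
This is done by letting the distances from $J$ grow geometrically with ratio $5/4$.

Fix an integer $q\ge1$. If $S$ has at most $q$ atoms, keep them. Otherwise replace $\nu^0|_S$ by its $q$-point Gaussian quadrature in the real variable $\tau$. This rule has nodes in $S$ and positive weights, and it is exact for polynomials of degree less than $2q$. Let $\nu$ be the resulting probability measure.

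Define $V:L^2(\nu)\to L^2(\nu^0)$ to be the identity on the retained atoms. On each replaced arc, let it be polynomial interpolation of degree less than $q$. Exactness of the quadrature makes $V$ an isometry.

*Step 3: the error.* Let $\theta$ be complex and within distance $1/L$ of $J$. Consider the disc of radius $2|S|$ about the midpoint of $S$. It stays at distance at least $1/L$ from $\theta+2\pi\mathbb Z$, so $k_\theta$ is analytic and bounded by $CL$ there. Its Taylor polynomial of degree less than $q$ therefore has error at most $CL4^{-q}$ on $S$.

Both the quadrature and $V$ are exact on this polynomial. Since the measures have total mass one, the errors
$$e_1=\psi_\nu-\psi_{\nu^0},\qquad e_2=Vk_\theta-k_\theta$$
satisfy $|e_1|+\|e_2\|\le CL4^{-q}$. Moreover, $|\psi_{\nu^0}|\ge1/4$ and $\|D_L\|\le3\sqrt L$. Away from the nodes,
$$VG-D_L=\frac{e_2-e_1D_L}{\psi_{\nu^0}+e_1}.$$
With $q=\lceil C\log(L/\varepsilon)\rceil$, this has norm at most $\varepsilon$. Any singularities in the neighbourhood are thus removable. Cauchy's estimate gives the second inequality in (17). $\square$

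**Remark 3.** Let $\mathbf y$ be the vector of the last $L$ samples, and suppose that all frequencies lie in $J$. Then $V^*\mathbf y$ has exactly the noise law in (2), and its mean is within $\varepsilon\sum_k|c_k|$ of the mean of $\mathbf x$. Conversely, with fresh white noise $\mathbf w'$, the vector $V\mathbf x+(I-VV^*)\mathbf w'$ simulates $\mathbf y$ to the same accuracy.

Every estimator can therefore be transferred between the record and the state, with error at most $\varepsilon\sum_k|c_k|$ in total variation. In particular, $V^*\mathbf y$ can be used as the input to the semidefinite program of Zhu and Tang (2026), with no transient to discard.

## 7 Extension to a general prior

We now let $n\to\infty$, keeping the pattern on the scale of the resolution. Fix distinct real numbers $\xi_k$ and numbers $u_k>0$, and put
$$\omega_k=\xi_k/n,\qquad v_k=u_k/n.$$
Let $\bar\ell$ denote one of $\ell_1$, $\ell_2$, $n^{2m}\ell_3$ and $n^2\ell_4$. For a filter of any size, let $\bar H(\varphi)$ be the Gram matrix of the vectors $n^{-1/2}G_k$ and $n^{-3/2}G_k'$. Then $\bar\ell=\Lambda(\bar H)$, where $\Lambda$ does not depend on $n$.

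For delay banks with $L/n\to\rho$, convergence of Riemann sums gives
$$\bar H\to H(\rho):=\int_0^\rho\mathbf e(t)^*\mathbf e(t)\,dt.$$
Here $\mathbf e(t)$ is the row vector with entries $e^{-i\xi_kt}$ and $-ite^{-i\xi_kt}$. These functions are linearly independent on every interval, so
$$H(\rho')-H(\rho)>0\qquad\text{for }\rho'>\rho\ge0. \tag{19}$$
The function $\lambda(\rho)=\Lambda(H(\rho))$ is continuous and nonincreasing for $\rho>0$. Set $\lambda(0)=\lim_{\rho\downarrow0}\lambda(\rho)$, and use the convention $0\cdot\infty=0$.

**Theorem 4.** *Let $f$ be a bounded, piecewise continuous probability density. For each of the four scaled losses, $\lambda$ is convex and*
$$\lim_{n\to\infty}\ \inf_{G\text{ of size }n}\int f(\varphi)\,\bar\ell(G,\varphi)\,d\varphi=\inf_{\rho\ge0,\ \langle\rho\rangle\le1}\int f(\varphi)\,\lambda(\rho(\varphi))\,d\varphi. \tag{20}$$
*If $f$ is uniform on a finite union of arcs $J$, the limit is $\lambda(2\pi/|J|)$. It is attained by a sequence of filters which depends only on $J$, and not on the loss, on $m$, or on the numbers $\xi_k,u_k$.*

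**Proof.** *Upper bound.* Let $S$ be a finite union of arcs, and let $\rho>0$ be a constant. Apply Theorem 3 to the $n^{-1/2}$-neighbourhood of $S$, with $L/n\to\rho$ and $\varepsilon=1/2$. This gives filters with
$$\text{size }\ \frac{|S|}{2\pi}\rho n+o(n),\qquad \bar H\to H(\rho)\ \text{ uniformly on }S. \tag{21}$$

Now let $\rho$ be a positive step function, and cascade one such filter for each step. The cascade has size $\langle\rho\rangle n+o(n)$ and satisfies, uniformly,
$$\bar\ell(G,\varphi)\le\lambda(\rho(\varphi))+o(1). \tag{22}$$
If $\langle\rho\rangle<1$, add poles at zero to make the size exactly $n$.

It remains to see that such step functions suffice on the right of (20). For the last three losses, $\lambda\ge0$. For the first, Hadamard's inequality gives
$$0\le-\lambda(\rho)\le\sum_k\log(1+u_k\rho). \tag{23}$$
Given a feasible $\rho$ of finite cost, put
$$\rho_\eta=(1-\eta)\min(\rho,1/\eta)+\eta.$$
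This function is feasible and lies between $\min(\rho,1)$ and $\max(\rho,1)$. By dominated convergence, its cost tends to that of $\rho$ as $\eta\to0$. Since $\rho_\eta$ is bounded above and away from zero, averaging it over fine partitions and multiplying by a constant slightly below one changes its cost arbitrarily little. This proves the upper bound.

*Lower bound.* Take any sequence of filters of size $n$, with gains $\gamma_n$. Pass to a subsequence realizing the lower limit of the cost, along which $\gamma_n\,d\theta/n$ converges weakly. The limit $\sigma$ has mass $2\pi$.

Choose nested partitions of the circle into $N=2^j$ equal arcs, with no endpoint an atom of $\sigma$. Let $\rho_N$ equal $\sigma(S)/|S|$ on each arc $S$, so that $\langle\rho_N\rangle=1$. Let $f_N^-$ and $f_N^+$ equal the infimum and supremum of $f$ on each arc.

For the nonnegative losses, Lemma 1 in the appendix gives
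$$\liminf_n\int f\bar\ell\ \ge\ \int f_N^-\,\lambda(\rho_N).$$
By Lebesgue differentiation, $\rho_N$ converges almost everywhere to some $\rho$ with $\langle\rho\rangle\le1$. Also $f_N^-\to f$ almost everywhere. Fatou's lemma gives the lower bound $\int f\lambda(\rho)$.

For $\ell_1\le0$, Lemma 1 gives the same inequality with $f_N^+$. By (23), the functions $\lambda(\rho_N)$ are bounded in $L^2$, while $f_N^+\to f$ in $L^2$. We may thus replace $f_N^+$ by $f$ with an error tending to zero. Each $\rho_N$ is feasible, so (20) follows.

*Convexity and uniform priors.* Use (22) with the values $\rho_1$ and $\rho_2$ on two half circles. Theorem 2 with $N=1$, applied to these filters, gives
$$\lambda\Big(\frac{\rho_1+\rho_2}2\Big)\le\frac{\lambda(\rho_1)+\lambda(\rho_2)}2.$$
Hence $\lambda$ is convex. If $f$ is uniform on $J$, Jensen's inequality and monotonicity show that the right side of (20) is $\lambda(2\pi/|J|)$.

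To attain this value, use (21) with $S=J$ and the largest $L$ for which the size bound in Theorem 3 is at most $n$. Add poles at zero if necessary. Then $L/n\to2\pi/|J|$, and the construction involves only $J$ and $n$. $\square$

**Example 1 (A quarter-power law).** For $\ell_4$ we have $\lambda(\rho)=6/(u_1\rho^3)$. By Hölder's inequality, the optimal $\rho$ is proportional to $f^{1/4}$. Therefore, as $n\to\infty$,
$$\inf_{G\text{ of size }n}\int f\,\ell_4\ \sim\ \frac{6}{v_1(2\pi n)^3}\Big(\int f^{1/4}\Big)^4.$$

**Example 2 (The cost of a repeated pole).** Suppose all poles equal $p$, and put $P=(1-|p|^2)/|e^{i\theta}-p|^2$. Then (15) gives $\Psi=(n^3-n)P^3/12$.

Take a uniform prior on an arc $J$. Centre the pole on $J$, with $1-|p|=d|J|/2$. Let $n\to\infty$ and then $|J|\to0$. The ratio of the mean CRB to the optimal one tends to
$$\pi^3\int_0^1\Big(\frac{x^2+d^2}{2d}\Big)^3dx=\frac{\pi^3}8\Big(\frac1{7d^3}+\frac3{5d}+d+d^3\Big).$$
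The minimum is about $8.9$, at $d\approx0.73$. At equal filter size, this design thus loses about $9.5$ dB on a narrow band, even with the best pole radius.

## 8 Concluding remarks

For the criteria studied here, tuning a G-filter redistributes a fixed amount of observation time over frequency. On an arc of length $2\pi/N$, a filter of size $n$ cannot improve on $Nn$ raw samples on average. The filter of Theorem 3 reaches this limit to first order, and cascades of such filters are asymptotically optimal for every prior covered by Theorem 4.

The following questions are not settled here.

1. Does (10) hold for the CRB of one frequency among several? Proposition 1 gives only the worst-case statement.
2. Is there a sharp finite-$n$ bound for arbitrary bands? For bands other than arcs of length $2\pi/N$, we have proved sharpness only asymptotically.
3. How close does ANM with the filter (18) come to these estimator-independent limits?

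## Appendix A. Auxiliary lemma

The lemma shows that, asymptotically, performance on an arc is limited by the gain spent on that arc. We use the scaling of Sec. 7.

**Lemma 1.** *Let $G^{(n)}$ be filters of size $n$ such that $\gamma_n\,d\theta/n\to\sigma$ weakly along a sequence $n\to\infty$. If $S$ is a closed arc of length $2\pi/N$, with $N\ge2$ an integer, then*
$$\liminf_n\frac1{|S|}\int_S\bar\ell(G^{(n)},\varphi)\,d\varphi\ \ge\ \lambda\Big(\frac{\sigma(S)}{|S|}\Big).$$

**Proof.** We construct a filter which is at least as good on $S$ and has size at most about $n\sigma(S)/2\pi$. Theorem 2 then applies to it.

Pass to a subsequence realizing the lower limit. Fix a small $\eta>0$, and let $S_\eta$ be the closed $\eta$-neighbourhood of $S$. Put a pole in group $a$ if it is within distance $\eta^2$ of $\{e^{i\theta}:\theta\in S\}$, and in group $b$ otherwise.

For a pole in group $a$, its term in (6) is at most $C\eta^2/\operatorname{dist}(\theta,S)^2$ outside $S_\eta$. Its integral there is at most $C\eta$. The number $n_a$ of these poles therefore satisfies
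$$2\pi n_a\le\int_{S_\eta}\gamma^a+C\eta n. \tag{24}$$

For group $b$, the terms
$$\frac{1-|p|^2}{(1-pe^{-i\theta})(1-\bar pe^{i\theta})}$$
are analytic and uniformly bounded on a complex neighbourhood of $S$ which does not depend on $n$. By Montel's theorem, we may assume that $\gamma^b/n$ converges uniformly on a smaller neighbourhood. The limit $\rho_b$ is continuous and nonnegative on $S$.

The analytic continuation of the kernel (5) for $G^b$, evaluated at $(\varphi+s/n,\varphi+t/n)$ and divided by $n$, then tends to
$$\int_0^{\rho_b(\varphi)}e^{ix(s-t)}\,dx.$$
The convergence is uniform for $\varphi\in S$ and bounded complex $s,t$, so derivatives converge as well. Thus $\bar H^b(\varphi)\to H(\rho_b(\varphi))$ uniformly on $S$.

Partition $S$ into finitely many arcs $S_j$, with constants $\rho_j$ satisfying
$$\rho_b+\eta\le\rho_j\le\rho_b+2\eta\qquad\text{on }S_j.$$
Let $G^{[j]}$ be the filter given by (21) for $S_j$ and $\rho_j$. By (19) and compactness, $\bar H^{[j]}\ge\bar H^b$ on $S_j$ for all large $n$.

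By (7) and the product rule, the scaled Gram matrix of $G^{(n)}$ has the form
$$\bar H^a+Z^*\bar H^bZ,$$
where $Z$ is formed from values and derivatives of $\beta^a$ and does not involve $G^b$. Replacing $G^b$ by $G^{[j]}$ therefore does not increase the loss on $S_j$. Since adding poles cannot increase it either, the cascade $\tilde G$ of $G^a$ and all the $G^{[j]}$ satisfies
$$\bar\ell(\tilde G,\varphi)\le\bar\ell(G^{(n)},\varphi),\qquad\varphi\in S.$$

By (21) and (24), its size $\tilde n$ obeys
$$\frac{2\pi\tilde n}n\le\frac1n\int_{S_\eta}(\gamma^a+\gamma^b)+C\eta+o(1)\le\sigma(S_\eta)+C\eta+o(1).$$
Apply Theorem 2 to $\tilde G$ on $S$. Since $N=2\pi/|S|$, the lower limit in the lemma is at least
$$\lambda\Big(\frac{\sigma(S_\eta)+C\eta}{|S|}\Big).$$
Finally let $\eta\downarrow0$. Then $\sigma(S_\eta)\downarrow\sigma(S)$, and right continuity of $\lambda$ completes the proof. $\square$

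## References

Amini, A. N., and Georgiou, T. T. (2006). Tunable line spectral estimators based on state-covariance subspace analysis. *IEEE Trans. Signal Process.*, 54(7), 2662–2671.

Böttcher, A. (2014). Borodin–Okounkov and Szegő for Toeplitz operators on model spaces. *Integral Equations Operator Theory*, 78, 407–414.

Byrnes, C. I., Georgiou, T. T., and Lindquist, A. (2000). A new approach to spectral estimation: A tunable high-resolution spectral estimator. *IEEE Trans. Signal Process.*, 48(11), 3189–3205.

Clark, D. N. (1972). One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25, 169–191.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM*.

Ganguli, S., Huh, D., and Sompolinsky, H. (2008). Memory traces in dynamical systems. *Proc. Natl. Acad. Sci. USA*, 105, 18970–18975.

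Georgiou, T. T. (2000). Signal estimation via selective harmonic amplification: MUSIC, redux. *IEEE Trans. Signal Process.*, 48(3), 780–790.

Karlsson, J., and Georgiou, T. T. (2013). Uncertainty bounds for spectral estimation. *IEEE Trans. Automat. Control*, 58(7). arXiv:1201.4469.

Karnik, S., Zhu, Z., Wakin, M. B., Romberg, J., and Davenport, M. A. (2019). The fast Slepian transform. *Appl. Comput. Harmon. Anal.*, 46. arXiv:1611.04950.

Ninness, B., and Gustafsson, F. (1997). A unifying construction of orthonormal bases for system identification. *IEEE Trans. Automat. Control*, 42(4).

Péceli, G. (1986). A common structure for recursive discrete transforms. *IEEE Trans. Circuits Syst.*, 33(10).

Rasooli, A. (2026). Compressed single-tone frequency estimation with unknown complex gain: Singular rates and global identifiability. arXiv:2608.30623.

Rife, D. C., and Boorstyn, R. R. (1974). Single-tone parameter estimation from discrete-time observations. *IEEE Trans. Inform. Theory*, 20(5), 591–598.

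Rojas, C. R., Welsh, J. S., and Agüero, J. C. (2009). Fundamental limitations on the variance of estimated parametric models. *IEEE Trans. Automat. Control*, 54(5).

Stoica, P., Li, J., and Ninness, B. (2004). The waterbed effect in spectral estimation. *IEEE Signal Process. Mag.*, 21(3).

Strouse, E., Timotin, D., and Zarrabi, M. (2017). A Szegő type theorem for truncated Toeplitz operators. arXiv:1702.08147.

Tang, J., and Zhu, B. (2026). Line spectral estimation using a G-filter: Atomic norm minimization with multiple output vectors. arXiv:2601.18279.

Zhu, B., and Tang, J. (2026). Line spectral analysis using the G-filter: An atomic norm minimization approach. *Automatica*, 185, 112759. arXiv:2410.12358.

Zhu, Z., Karnik, S., Wakin, M. B., Davenport, M. A., and Romberg, J. (2018). ROAST: Rapid orthogonal approximate Slepian transform. *IEEE Trans. Signal Process.*, 66. arXiv:1712.04613.
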